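\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\begin{frontmatter}

\title{Paths to Stability in Large Anonymous Network Games Without Externalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Existence theorems for stable weighted networks do not say whether myopic agents can ever get to such a network. We prove that they can in large games without externalities. There are finitely many types of agents and of multilateral links, and each agent has arbitrary preferences over her own links, subject to a budget. Links are anonymous: when a link is dissolved, any holders of its other roles may be the ones who lose it. With a continuum of agents, from every network, a possibly infinite sequence of profitable deviations converges to a stable network. With $n$ agents, $O(n)$ deviations lead to a network that is stable apart from $K$ agents, where $K$ does not depend on $n$. Both results hold for single-link deviations, for blocking with reallocation, and for tree-shaped blocks. Neither substitutability nor a two-sided structure is assumed. We deduce analogues of the Roth--Vande Vate theorem for fractional matchings on arbitrary hypergraphs with budgets and capacities, and for coalition formation with boundedly many characteristics and bounded coalition size. In these two applications, the convention on who loses a link plays no role. An example shows that convergence can fail under externalities.
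\end{abstract}

\begin{highlights}
\item In anonymous continuum network games with finitely many types and no externalities, some improving path converges to a stable network from every starting point.
\item In finite populations, linearly many deviations stabilize all but a bounded number of agents.
\item On every hypergraph, blocking swaps lead in the limit to a stable fractional matching.
\end{highlights}

\end{frontmatter}

\section{Introduction}

The theory of network formation initiated by Jackson and Wolinsky \cite{jw} predicts that a network persists when no agent wants to sever a link and no pair wants to add one. Behind this prediction lies a dynamic argument: an unstable network keeps being modified until no one objects to it. Jackson and Watts \cite{jwatts} formalized the argument through \emph{improving paths}. It can fail for two reasons. There may be no stable network. And even if there is one, the agents may be trapped in a \emph{closed cycle} of unstable networks that no improving path leaves.

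Divisibility has largely removed the first obstacle. Bich and Morhaim \cite{bm} prove existence when links have continuous weights. Fixary, Castera and Laraki \cite{fcl}, whose model is our starting point, add multilateral coalitions, budgets and capacities, and obtain stable networks that survive trembles. They also point to deviations involving several coalitions, and to the connection with matching, which is developed in \cite{cfl}. In matching theory, Scarf's lemma \cite{scarf} yields stable fractional matchings on every hypergraph \cite{af,bf} and approximate cores of large coalition formation games \cite{kw,kovw}. Large markets also have stable outcomes in the presence of complementarities \cite{ah,ckk}. In particular, Jagadeesan and Vocke \cite{jv} prove, for arbitrary preferences, that some outcome resists all tree-shaped blocks, and Greinecker and Vocke \cite{gv} extend this to general type spaces.

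Much less is known about the second obstacle. Roth and Vande Vate \cite{rvv} proved that marriage markets have no closed cycles. Their theorem has been extended to solvable roommate problems \cite{dmx} and, with a weaker target, to unsolvable ones \cite{ilm}. It also holds for couples with weakly responsive preferences \cite{kk}, for many-to-many markets with one substitutable and one responsive side \cite{ku}, and for bipartite stable allocations \cite{cs}. Each of these results restricts the shape of the market or the preferences. To our knowledge, no such theorem is available in the generality of Scarf's lemma, or in that of the existence theorems for large markets.

The first objective of this paper is to prove one. We consider a continuum of agents of finitely many types, who form anonymous multilateral links and have arbitrary preferences over their own links. We show that, from every network, some improving path converges to a stable network (see Theorem \ref{thm_cont}). The result covers single-link deviations, blocking with reallocation, and tree-shaped blocks. In the last two cases, every deviating agent makes an optimal choice among the links available to her.

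The second objective concerns finite populations, where stable networks may not exist. We show that the number of agents who cannot be stabilized stays bounded as the population grows. From every network with $n$ agents, $O(n)$ deviations lead to the union of a stable network and a remainder of at most $K$ agents (see Theorem \ref{thm_fin}). Thus every closed cycle passes through a network that is stable apart from $K$ agents.

The final objective is to apply these results. For constrained network games with increasing linear payoffs and no externalities, we obtain a dynamic version of Scarf's lemma for hypergraph matching (see Theorem \ref{thm_lin}). For coalition formation with boundedly many characteristics and bounded coalition size, blocking reaches the core up to a bounded number of agents (see Theorem \ref{thm_hed}). The absence of externalities cannot be dropped (see Example \ref{ex_ext}).

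The proofs rest on a dichotomy. Either the available deviations admit a monotone linear potential, which can be raised until some of them disappear, or each deviation can be undone by the others. In the second case, we determine all the linear quantities that deviations conserve, and we construct a stable network with the prescribed values of these quantities. Two ingredients are borrowed. The description of reachable states by supports and linear equations comes from continuous Petri nets \cite{rts,fh}. The use of one-sided rationing goes back to Dr\`eze \cite{dreze}, and the way it excludes tree-shaped blocks is in the spirit of \cite{ah,jv}.

\section{The Model}

In \cite{fcl}, an agent divides a budget of time among coalitions. We read this budget as a population of identical individuals, and we let each individual hold several links at once, as in \cite{jv}.

A \emph{set of types} is a nonempty finite set $I$. A \emph{set of coalitions} is a finite family $E$ of pairwise disjoint nonempty finite sets, whose elements are called \emph{seats}. A coalition describes a kind of relationship, its seats are the roles to be filled, and a \emph{link} is one instance of it. We write $S$ for the set of all seats and $e(s)$ for the coalition containing $s$. A \emph{portfolio} is an element of $\mathbb{Z}_+^S$.

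\begin{definition}[Large network game]
A \emph{large network game} is a tuple
$$\Gamma=(I,E,(P_i)_{i\in I},(u_i)_{i\in I}),$$
where each $P_i$ is a nonempty finite set of portfolios that contains every portfolio below any of its elements, and each $u_i$ is an arbitrary function from $P_i$ to $\R$. $\Diamond$
\end{definition}

The set $P_i$ records the budget of type $i$ and the seats that it may occupy. Payoffs depend only on an agent's own portfolio, so there are no externalities. Complementarities and indifferences are unrestricted.

A \emph{position} $\alpha$ consists of a type $i$ and a portfolio in $P_i$, and $A$ is the set of positions. We write $u(\alpha)$ for the payoff and $\alpha(s)$ for the number of seats $s$ held. If $\alpha(s)>0$, then $\alpha-s$ is the position obtained by removing one seat $s$. For $z\in\R^A$, let
$$m_s(z)=\sum_{\alpha\in A}z_\alpha\,\alpha(s)\quad\text{and}\quad |z|=\sum_{\alpha\in A}|z_\alpha|.$$

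\begin{definition}[Network]
A vector $z\in\R^A$ is \emph{balanced} if $m_s(z)=m_t(z)$ whenever $e(s)=e(t)$. A \emph{network} is a nonnegative balanced vector, and $Z$ denotes the set of networks. The \emph{weight} $x_e$ of a coalition $e$ in $z$ is the common value of $m_s(z)$, $s\in e$. $\Diamond$
\end{definition}

Here $z_\alpha$ is the mass of agents in position $\alpha$. An integer network describes a finite population of $|z|$ agents. When all coalitions have two seats, networks are the outcomes of the large markets with finitely many types and contracts studied in \cite{jv,gv}.

\section{Stability and Improving Paths}

A \emph{revision} is a pair $(\alpha,\beta)$ of positions of the same type such that $u(\beta)>u(\alpha)$. It \emph{takes} $(\beta(s)-\alpha(s))^+$ seats $s$ and \emph{leaves} $(\alpha(s)-\beta(s))^+$ seats $s$. Stability notions differ in the revisions they allow. We need only one property: an agent who has just taken a seat, and then loses it, may take it again.

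\begin{definition}[Protocol]
A \emph{protocol} is a set $\rho$ of revisions such that
\begin{equation}\label{eq_R}
(\alpha,\beta)\in\rho\ \text{ and }\ \beta(s)>\alpha(s)\quad\Longrightarrow\quad(\beta-s,\beta)\in\rho.\quad\Diamond
\end{equation}
\end{definition}

\begin{definition}[Stable network]
A \emph{block} is a finite tree whose nodes are \emph{agents} and \emph{links}, and each of whose edges joins an agent to a link. It is labelled as follows:
\begin{enumerate}
\item Each edge is labelled by a seat.
\item Each link is labelled by a coalition $e$, and its edges carry the seats of $e$, once each.
\item Each agent is labelled by a revision $(\alpha,\beta)\in\rho$, and her edges carry the seats that this revision takes, with multiplicity. We call $\alpha$ her \emph{initial position}.
\end{enumerate}
A network $z$ is \emph{$\rho$-stable} if no block has all its initial positions in $\supp z$. $\Diamond$
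\end{definition}

A single agent who only leaves seats is a block, so stability includes individual rationality.

Call $(\alpha,\beta)$ a \emph{best revision} if $\beta$ maximizes $u$ among the positions of that type below the coordinatewise maximum $\alpha\vee\beta$, and all maximizers take the same seats from $\alpha$. Three protocols are of particular interest:
\begin{enumerate}
\item $\rho_c$ consists of the revisions that add or remove a single seat. It gives the analogue of coalitionwise stability \cite{fcl}.
\item $\rho_m$ consists of the best revisions that take at most one seat. A block then forms at most one link, and its members may drop other links, as in matching theory.
\item $\rho_t$ consists of all best revisions.
\end{enumerate}
Condition \eqref{eq_R} is clear for $\rho_c$. If a best revision $(\alpha,\beta)$ takes $s$, then every maximizer below $\alpha\vee\beta$ holds $\beta(s)$ seats $s$. Hence $u(\beta-s)<u(\beta)$, and $(\beta-s,\beta)$ is a best revision. This gives \eqref{eq_R} for $\rho_m$ and $\rho_t$. The restriction to best revisions does not weaken stability.

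\begin{proposition}\label{prop_best}
If $z$ is $\rho_t$-stable, then no block built from arbitrary revisions has all its initial positions in $\supp z$. The same holds for $\rho_m$ and arbitrary revisions taking at most one seat.
\end{proposition}

\begin{proof}
Suppose that such a block exists, and choose one with the fewest links. For an agent labelled $(\alpha,\beta)$, let $\beta'$ be any maximizer below $\alpha\vee\beta$. Then $(\alpha,\beta')$ is a revision that takes a subset of the seats taken by $(\alpha,\beta)$. If this subset were proper, deleting the unused edges and everything beyond them would give a block with fewer links. Hence $(\alpha,\beta')$ is a best revision taking the same seats. Relabelling every agent in this way contradicts stability.
\end{proof}

For bilateral links, $\rho_t$-stability is therefore tree stability and $\rho_m$-stability is pairwise stability, in the sense of \cite{jv,gv}. The benchmark existence result reads as follows.

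\begin{theorem*}[Jagadeesan--Vocke \cite{jv}]
Every market with a continuum of agents, finitely many types and finitely many bilateral contracts has a tree-stable outcome.
\end{theorem*}

To define a dynamic, we must say what happens to third parties. When an agent leaves a seat, one link is dissolved, and each of its other seats is lost by someone.

\begin{definition}[Improving path]
A \emph{move} $r$ is a block together with a choice of \emph{abandoned partners}: for each seat $s$ left by an agent of the block, counted with multiplicity, and each $t\in e(s)\setminus\{s\}$, a position $\omega$ with $\omega(t)>0$.

The \emph{input} $r^-\in\mathbb{Z}_+^A$ counts the initial positions $\alpha$ and the abandoned partners $\omega$. The \emph{output} $r^+$ counts the corresponding positions $\beta$ and $\omega-t$. Let $\Delta_r=r^+-r^-$.

A \emph{step of volume} $\lambda>0$ leads from a network $z\geq\lambda r^-$ to $z+\lambda\Delta_r$. A \emph{unit step} has volume $1$. An \emph{improving path} is a finite or infinite sequence of consecutive steps. $\Diamond$
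\end{definition}

A network does not record who is linked to whom. This is the sense in which links are \emph{anonymous}: any holder of seat $t$ may be abandoned, and the choice is part of the path.

For every move $r$ and every $s\in e$,
\begin{equation}\label{eq_count}
m_s(\Delta_r)=\#\{\text{links labelled }e\}-\#\{\text{seats of }e\text{ left by agents of the block}\}.
\end{equation}
Hence steps lead from networks to networks. They also preserve the mass of each type.

For $\Sigma\subset A$, let $\cR(\Sigma)$ be the set of moves whose input is supported in $\Sigma$. If $\Sigma$ is the support of a network and one seat of $e$ is held in $\Sigma$, then all seats of $e$ are held in $\Sigma$. So every block with initial positions in such a set extends to a move in $\cR(\Sigma)$. In particular,
\begin{equation}\label{eq_term}
z\in Z\text{ is $\rho$-stable}\quad\Longleftrightarrow\quad\cR(\supp z)=\emptyset.
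\end{equation}

\section{Paths to Stability}

We first recall the result that we wish to extend.

\begin{theorem*}[Roth--Vande Vate \cite{rvv}]
From every matching of a marriage market, a stable matching can be reached by satisfying finitely many blocking pairs in succession.
\end{theorem*}

\emph{Throughout this section, we fix a large network game and a protocol $\rho$.}

\subsection{Reversible Regimes}

A set $\Sigma\subset A$ is \emph{closed} if every move in $\cR(\Sigma)$ has its output supported in $\Sigma$. Let $C(\Sigma)$ be the convex cone, including $0$, generated by the vectors $\Delta_r$ with $r\in\cR(\Sigma)$.

\begin{definition}[Regime]
A \emph{regime} is a closed set that is the support of some network. It is \emph{reversible} if $C(\Sigma)$ is a linear subspace. $\Diamond$
\end{definition}

A path that enters a regime never leaves it. In a reversible regime, every move can be cancelled by other moves, so this is where one would expect perpetual cycling. The key result is that cycling can be escaped there.

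\begin{proposition}\label{prop_key}
Let $\Sigma$ be a reversible regime, and let $z$ be a network supported in $\Sigma$. Then $z+C(\Sigma)$ contains a $\rho$-stable network.
\end{proposition}

\begin{proof}
See \ref{pf_key}.
\end{proof}

An existence theorem alone does not give this conclusion. Under complementarities, a regime may omit attractive portfolios that cannot be assembled, and may contain others that cannot be dismantled. The stable network must respect all these restrictions.

\subsection{Continuum Populations}

\begin{theorem}\label{thm_cont}
For every large network game, every protocol $\rho$ and every network $z$, some improving path from $z$, possibly infinite but of finite total volume, converges to a $\rho$-stable network.
\end{theorem}

\begin{proof}
See \ref{pf_cont}.
\end{proof}

In the markets of Jagadeesan and Vocke, tree-shaped blocks therefore lead from every outcome to a tree-stable outcome in the limit. Likewise, individual and pairwise blocks lead to a pairwise stable one. Their existence theorem follows by starting from the network without links. The next example shows that the limit is needed.

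\begin{example}
There are two types, and each agent holds at most one seat. Coalition $f$ has one seat for each type. Coalition $e$ has two seats for type 1 and one for type 2. Type 1 prefers $f$ to $e$, type 2 prefers $e$ to $f$, and being idle is worst. Initially $x_e=0$, $x_f=2$, and the only idle agents are a mass $\mu=1$ of type 1.

The only possible move joins two idle agents with an agent of type 2 who leaves $f$. A step of volume $\lambda\leq\mu/2$ replaces $\mu$ by $\mu-\lambda>0$, and $x_f=1+\mu$ throughout. Hence no finite path ends at a stable network. $\Diamond$
\end{example}

\subsection{Finite Populations}

\begin{definition}[Stability up to $K$ agents]
An integer network is \emph{$\rho$-stable up to $K$ agents} if it equals $y+y'$, where $y$ and $y'$ are integer networks, $y$ is $\rho$-stable, and $|y'|\leq K$. $\Diamond$
\end{definition}

\begin{theorem}\label{thm_fin}
For every large network game and every protocol $\rho$, there is a constant $K$ with the following property. From every integer network with $n$ agents, at most $Kn$ unit steps lead to a network that is $\rho$-stable up to $K$ agents.
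\end{theorem}

\begin{proof}
See \ref{pf_fin}.
\end{proof}

The constant depends neither on the numbers of agents of each type nor on the initial network. A remainder cannot be avoided.

\begin{example}
Take $N$ agents of each type $i\in\mathbb{Z}/3\mathbb{Z}$. Each can be paired with one agent of another type. Type $i$ prefers type $i+1$ to type $i-1$, and being idle is worst. If an agent of type $i$ is idle, then some agent of type $i-1$ is not paired with type $i$, and these two agents block. Hence no integer network is $\rho_m$-stable when $N$ is odd. $\Diamond$
\end{example}

\begin{corollary}
Every nonempty set of integer networks that is closed under unit steps contains a network that is $\rho$-stable up to $K$ agents. Moreover, consider a random process on the networks of a finite population in which, given the past, each possible unit step has probability at least $\varepsilon>0$. This process visits such a network almost surely.
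\end{corollary}

\begin{proof}
The first claim is immediate. For the second, from any state the process follows the path of Theorem \ref{thm_fin} with probability at least $\varepsilon^{Kn}$.
\end{proof}

\section{Some Applications}

In the two applications below, a seat determines the position of its holder. There is then no choice of abandoned partners to be made.

\subsection{Linear Constrained Network Games}

We return to the model of \cite{fcl}. There is a finite set $I$ of agents, a family $E$ of nonempty subsets of $I$, finite budgets $b_i\geq0$, and capacities $c_e\geq0$. A vector $x\in\prod_{e}[0,c_e]$ is \emph{feasible} if $\sum_{e\ni i}x_e\leq b_i$ for every $i$. Suppose that
\begin{equation}\label{eq_lin}
u_i(x)=\sum_{e\ni i}v_{i,e}\,x_e,\qquad v_{i,e}>0.
\end{equation}
Ties are allowed. There are two established ways of letting agents reallocate their budgets.

The first is ordinal. A \emph{swap} raises some $x_e$ by $\lambda>0$, within its capacity. Each $i\in e$ finances the increase either from unused budget, or by lowering by $\lambda$ one coalition $f\ni i$ with $v_{i,f}<v_{i,e}$. If several members choose the same $f$, their reductions add up. A feasible $x$ is \emph{Scarf-stable} if no swap is possible. Equivalently, every $e$ with $x_e<c_e$ has a member who spends her whole budget on coalitions that she likes at least as much as $e$. This is the notion of \cite{af,bf}.

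The second evaluates payoffs at the resulting network. A \emph{full deviation} leads from $x$ to a feasible $y$ by raising one coalition $e$ and possibly lowering coalitions that meet $e$, in such a way that $u_i(y)>u_i(x)$ for all $i\in e$. Under \eqref{eq_lin}, a feasible $x$ is \emph{fully stable} in the sense of \cite{cfl} exactly when it admits no full deviation. If any two coalitions share at most one agent, every swap is a full deviation.

\begin{theorem}\label{thm_lin}
Consider a constrained network game with payoffs \eqref{eq_lin}, on an arbitrary hypergraph, and a feasible network $x$.
\begin{enumerate}
\item Some finite or infinite sequence of swaps from $x$ converges to a Scarf-stable network.
\item Some finite or infinite sequence of full deviations from $x$ converges to a fully stable network.
\end{enumerate}
\end{theorem}

\begin{proof}
See \ref{pf_lin}.
\end{proof}

The existence theorems of \cite{fcl} allow externalities. Convergence does not extend to that generality. The following example is in the spirit of the study of better-reply paths by Friedman and Mezzetti \cite{fm}.

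\begin{example}\label{ex_ext}
Take three disjoint pairs, indexed modulo 3, with unit budgets and capacities. Let $\theta(t)$ be the median of $\frac13$, $1-t$ and $\frac23$. Both members of pair $k$ receive $x_k\varphi_k(x)$, where
$$\varphi_k(x)=\theta(x_{k+1})-x_{k-1}.$$
Payoffs are continuous and affine in the agent's own link, so the existence theorem of \cite{fcl} applies.

At a coalitionwise stable network, $x_k=0$ forces $x_{k+1}=1$, and $x_k=1$ forces $x_{k+1}=0$. This is impossible around a cycle of length three. Hence all $\varphi_k$ vanish, which gives $x=(\frac12,\frac12,\frac12)$.

Call a weight \emph{high} if it is at least $\frac23$, and \emph{low} if it is at most $\frac13$. Let $Q$ be the closed set of networks having both a high and a low weight, and let $x\in Q$. If $x_k$ is the only high weight, then $x_{k-1}<\frac23$, and one of $x_{k-1},x_{k+1}$ is low. In both cases $\varphi_k(x)\geq0$, so no one gains by lowering $x_k$. Symmetrically, if $x_k$ is the only low weight, then $\varphi_k(x)\leq0$. Thus no profitable change of one weight leaves $Q$, and the unique stable network lies outside $Q$. $\Diamond$
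\end{example}

\subsection{Coalition Formation Games}

Consider $n$ agents, each having one of $T$ characteristics, who are partitioned into groups of size at most $k$. Each agent has an arbitrary weak order over the groups containing her, which depends only on the multiset of her partners' characteristics. A group of size at most $k$ \emph{blocks} if all its members strictly prefer it to their current groups. When it forms, the partners they leave behind become singletons. This covers roommate problems, three-sided matching and team formation. The core may be empty.

\begin{theorem}\label{thm_hed}
There is a constant $K$, depending only on $T$ and $k$, with the following property. From every partition, at most $Kn$ successive blocks lead to a partition in which some set of at most $K$ agents meets every blocking group.
\end{theorem}

\begin{proof}
Let a type be a characteristic together with a weak order. There are finitely many types. For each multiset of $2$ to $k$ types, create a coalition with one seat per member, reserved for that member's type. Allow each agent at most one seat, and let payoffs represent the weak orders. Every partition defines an integer network.

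Consider a unit step for $\rho_m$. If $j$ agents of the block hold seats of a coalition $f$, then the input contains $j$ holders of every seat of $f$, so $x_f\geq j$. These agents can thus be chosen in distinct groups, and the step is realized by a blocking group.

Now apply Theorem \ref{thm_fin}, and set aside $y'_\alpha$ agents in each position $\alpha$. The other agents have positions in $\supp y$. By Proposition \ref{prop_best}, they contain no blocking group.
\end{proof}

Approximate cores with a set of leftover agents are known to be nonempty in large games \cite{kw,kovw}. Theorem \ref{thm_hed} shows that blocking can reach such an outcome from every partition.

\section{Further Remarks}

In the anonymous games studied here, divisibility removes both obstacles described in the introduction: stable networks exist, and they can be approached from everywhere. These results concern reachability. They give no efficient procedure when the number of types varies, since finding a Scarf-stable network is PPAD-complete \cite{kintali}. Moreover, in a finite population, the remaining $K$ agents may keep deviating, and may disturb the stable part if the process is allowed to continue.

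Several questions remain open. The first is whether Theorem \ref{thm_fin} holds when agents hold several links with named partners, so that the abandoned partners are dictated by the current graph. The second is the size of $K$, which our proof does not try to control. Finally, we do not know whether finite paths suffice in Theorem \ref{thm_lin}, or how far that theorem extends to nonlinear payoffs without externalities.

\appendix

\section{Proof of Proposition \ref{prop_key}}\label{pf_key}

Fix a reversible regime $\Sigma$. A block is \emph{available} if its initial positions lie in $\Sigma$. Recall that it then extends to a move in $\cR(\Sigma)$, and that its abandoned partners can be chosen freely among the positions of $\Sigma$ holding the required seats. A revision or a coalition is \emph{active} if it labels a node of an available block. Let $D$ be the set of seats left by active revisions.

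We claim that
\begin{equation}\label{eq_active}
e\text{ is active}\quad\Longleftrightarrow\quad e\cap D\neq\emptyset.
\end{equation}
Indeed, suppose that exactly one side holds, and let $s\in e$. By \eqref{eq_count}, the linear form $m_s$ has a constant weak sign on $C(\Sigma)$ without vanishing on it. This is impossible on a subspace.

A seat $t$ is \emph{exposed} if $e(t)$ contains a seat of $D$ other than $t$. In that case, every $\omega\in\Sigma$ with $\omega(t)>0$ loses $t$ as an abandoned partner in some move of $\cR(\Sigma)$. Hence $\omega-t\in\Sigma$.

Define a graph on $\Sigma$ with two kinds of edges. Join $\alpha$ to $\beta$ for every active revision $(\alpha,\beta)$. Join $\omega$ to $\omega-t$ whenever $t$ is exposed and $\omega(t)>0$. The connected components of this graph are called \emph{classes}.

\subsection{The conserved quantities}

\begin{lemma}\label{lem_span}
Every balanced vector supported in $\Sigma$ whose coordinates sum to zero on each class belongs to $C(\Sigma)$.
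\end{lemma}

\begin{proof}
Let $\delta$ be such a vector, and let $w\in\R^\Sigma$ be orthogonal to the subspace $C(\Sigma)$. It suffices to prove that $w\cdot\delta=0$.

\emph{Step 1.} Let $t$ be exposed. Compare two moves of $\cR(\Sigma)$ that differ only in one abandoned partner for the seat $t$. This shows that
$$\pi_t=w_\omega-w_{\omega-t}$$
does not depend on the choice of $\omega\in\Sigma$ with $\omega(t)>0$. For an active revision, define
$$g(\alpha,\beta)=w_\beta-w_\alpha-\sum_{s\in D}(\alpha(s)-\beta(s))^+\sum_{t\in e(s)\setminus\{s\}}\pi_t.$$
The sum of $g$ over the agents of an available block equals $w\cdot\Delta_r$, for any $r\in\cR(\Sigma)$ extending the block. This sum is therefore zero.

\emph{Step 2.} Delete an edge labelled $s$ from an available block, and call the component containing the agent of that edge an \emph{$s$-branch}. If $e$ is active, there is an $s$-branch for each $s\in e$. Any choice of one such branch per seat, attached to a new link labelled $e$, is an available block. By Step 1, the sum of $g$ over an $s$-branch is thus a number $\gamma_s$ that does not depend on the branch, and
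\begin{equation}\label{eq_gamma}
\sum_{s\in e}\gamma_s=0.
\end{equation}
Set $\gamma_s=0$ for the seats of inactive coalitions, so that \eqref{eq_gamma} holds for every $e$.

Consider an agent labelled $(\alpha,\beta)$ in an available block. The other agents are partitioned into one $t$-branch for each seat $s$ that she takes and each $t\in e(s)\setminus\{s\}$. By Step 1 and \eqref{eq_gamma},
\begin{equation}\label{eq_g}
g(\alpha,\beta)=\sum_s(\beta(s)-\alpha(s))^+\gamma_s.
\end{equation}

\emph{Step 3.} We show that $\pi_t=\gamma_t$ for every exposed $t$. By \eqref{eq_active}, the coalition $e(t)$ is active, so some active revision $(\alpha,\beta)$ takes $t$. Then $\beta\in\Sigma$ because $\Sigma$ is closed, and $\beta-t\in\Sigma$ because $t$ is exposed. By \eqref{eq_R}, we have $(\beta-t,\beta)\in\rho$. Attach an agent with this label to a link labelled $e(t)$, together with a branch for each other seat. This is an available block, so $(\beta-t,\beta)$ is active. Now \eqref{eq_g} gives $\gamma_t=w_\beta-w_{\beta-t}=\pi_t$.

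\emph{Step 4.} For $s\in D$, Step 3 and \eqref{eq_gamma} give $\sum_{t\in e(s)\setminus\{s\}}\pi_t=-\gamma_s$. Hence \eqref{eq_g} becomes
$$w_\beta-w_\alpha=\sum_s(\beta(s)-\alpha(s))\gamma_s$$
for every active revision. Together with Step 3, this shows that $w_\alpha-\sum_s\gamma_s\alpha(s)$ is constant on each class. Since $\delta$ sums to zero on each class, $w\cdot\delta=\sum_s\gamma_s m_s(\delta)$. This vanishes by \eqref{eq_gamma}, because $\delta$ is balanced.
\end{proof}

Let $Y$ be the compact convex set of nonnegative vectors supported in $\Sigma$ that give each class the same mass as $z$. By Lemma \ref{lem_span}, it remains to find a $\rho$-stable network in $Y$.

\subsection{Prices}

For $y\in Y$, write $m_s$ for $m_s(y)$, and define prices $p_s(y)$ as follows:
\begin{enumerate}
\item If $e\cap D=\emptyset$, then $p_s(y)=0$ for all $s\in e$.
\item If $|e\cap D|\geq2$, then $p_s(y)=m_s-\min_{t\in e}m_t$ for all $s\in e$. In this case, all seats of $e$ are exposed.
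\item If $e\cap D=\{s\}$, then
$$p_t(y)=m_t-m_s\quad(t\in e\setminus\{s\}),\qquad p_s(y)=\sum_{t\in e\setminus\{s\}}(m_s-m_t)^+.$$
In this case, the exposed seats of $e$ are those other than $s$.
\end{enumerate}
These prices are continuous in $y$. Every seat of $D$ has a nonnegative price, and every coalition has a seat with a nonpositive price.

For each positive integer $n$, Kakutani's theorem gives $y^n\in Y$ that maximizes
$$y\longmapsto\sum_{\alpha\in\Sigma}y_\alpha U^n(\alpha),\qquad U^n(\alpha)=u(\alpha)-n\sum_s p_s(y^n)\alpha(s),$$
over $Y$. Thus every position in $\supp y^n$ maximizes $U^n$ on its class. Passing to a subsequence, assume that $y^n$ converges to $y^*\in Y$.

\subsection{No block has its initial positions in $\supp y^*$}

For large $n$, we have $\supp y^*\subset\supp y^n$. Suppose that some block, with $a$ agents and $\ell$ links, has its initial positions in $\supp y^n$. It is then available.

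At each link, select one edge whose seat has a nonpositive price at $y^n$. The tree has $a+\ell-1$ edges, so only $a-1$ edges are not selected. Hence some agent has all her edges selected. Her revision $(\alpha,\beta)$ takes only seats with nonpositive prices. It leaves only seats of $D$, whose prices are nonnegative. Since $u(\beta)>u(\alpha)$, we get $U^n(\beta)>U^n(\alpha)$. But $\alpha$ and $\beta$ lie in the same class, a contradiction.

\subsection{The vector $y^*$ is balanced}

Let $p=p(y^*)$. Dividing the objective by $n$ and passing to the limit shows that $y^*$ minimizes the cost $\sum_s p_s m_s(y)$ over $Y$.

We first claim that $p_t\leq0$ for every exposed $t$. Suppose that $p_t>0$. If $y^*_\omega>0$ and $\omega(t)>0$, then shifting mass from $\omega$ to $\omega-t$ stays in $Y$ and lowers the cost. Hence $m_t(y^*)=0$. The definition of the prices then gives $p_t\leq0$, a contradiction.

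We now consider the three cases in turn. In case 1, the coalition $e$ is inactive by \eqref{eq_active}, and none of its seats is exposed. So $\alpha(s)$ is constant on each class for $s\in e$, and $m_s(y^*)=m_s(z)$. Thus $y^*$ is balanced at $e$. In case 2, the claim shows that all prices in $e$ vanish, which means that $y^*$ is balanced at $e$. In case 3, the claim gives $p_s=-\sum_{t\in e\setminus\{s\}}p_t$, and therefore
$$\sum_{t\in e}p_t\,m_t(y^*)=\sum_{t\in e\setminus\{s\}}\big(m_t(y^*)-m_s(y^*)\big)^2.$$

In all three cases, the prices sum to zero on $e$. Hence the balanced vector $z\in Y$ has cost zero, and $y^*$ has cost at most zero. All the squares above must vanish. So $y^*$ is a $\rho$-stable network, and $y^*-z\in C(\Sigma)$ by Lemma \ref{lem_span}. $\square$

\section{Proof of Theorem \ref{thm_cont}}\label{pf_cont}

The argument uses only the following properties, which we isolate for later use:
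\begin{enumerate}
\item[(a)] Moves are pairs $(r^-,r^+)$ of nonnegative vectors with $r^-\neq0$, and some linear form with positive coefficients vanishes on every $\Delta_r$.
\item[(b)] $Z$ is the intersection of $\R_+^A$ with a subspace containing every $\Delta_r$.
\item[(c)] With stability defined by \eqref{eq_term}, the conclusion of Proposition \ref{prop_key} holds.
\end{enumerate}

\subsection{Preliminaries}

We may assume that there are finitely many moves. To see this, keep one move for each pair $(\supp r^-,\supp r^+)$ that occurs. For each $\Sigma\subset A$, keep also finitely many moves of $\cR(\Sigma)$ whose vectors $\Delta_r$ span the linear hull of $C(\Sigma)$. Closed sets and stable networks are unchanged. If a regime is reversible for the smaller family, then its cone is this linear hull. It is therefore reversible for the original family, with the same cone. Hence (c) is preserved.

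For $z\in Z$, let $\cl(z)$ be the smallest closed set containing $\supp z$.

\begin{lemma}\label{lem_spread}
From every $z\in Z$, finitely many steps of rational volume lead to a network with support $\cl(z)$. In particular, $\cl(z)$ is a regime.
\end{lemma}

\begin{proof}
If the current support is not closed, some possible move has a new position in its output. Apply it with a rational volume so small that no coordinate vanishes. The support grows and stays inside $\cl(z)$. Repeat until it is closed.
\end{proof}

\begin{lemma}\label{lem_pot}
If a regime $\Sigma$ is not reversible, then there are $w\in\R^A$ and $r_0\in\cR(\Sigma)$ such that $w\cdot\Delta_r\geq0$ for all $r\in\cR(\Sigma)$, and $w\cdot\Delta_{r_0}>0$.
\end{lemma}

\begin{proof}
For some $r_0\in\cR(\Sigma)$, the vector $-\Delta_{r_0}$ lies outside the finitely generated cone $C(\Sigma)$. Apply Farkas' lemma.
\end{proof}

\subsection{Choice of the limit}

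We claim that, for every $z\in Z$, the set $z+C(\cl(z))$ contains a stable network. We argue by induction on the size of $\Sigma=\cl(z)$. If $\Sigma$ is reversible, which includes the case $\Sigma=\emptyset$, this is (c).

Otherwise, take $w$ and $r_0$ from Lemma \ref{lem_pot}. The set $Z\cap(z+C(\Sigma))$ is closed, and it is bounded by (a). Let $y$ maximize $w\cdot y$ on it. Then $\cl(y)\subset\Sigma$. If equality held, the steps of Lemma \ref{lem_spread}, followed by a small step using $r_0$, would strictly increase $w\cdot y$. Hence $\cl(y)$ is smaller than $\Sigma$. By induction, there is a stable network in $y+C(\cl(y))\subset z+C(\Sigma)$.

\subsection{Construction of the path}

Let $\Sigma=\cl(z)$. First move to a network $z^0$ with support $\Sigma$. By the previous claim, there is a stable network
$$z^*=z^0+\sum_{r\in\cR(\Sigma)}\sigma_r\Delta_r,\qquad\sigma_r\geq0.$$
Choose a positive integer $N$ such that $Nz^0\geq\sum_r\sigma_r r^-$, and let $z^k=z^*+2^{-k}(z^0-z^*)$.

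We go from $z^k$ to $z^{k+1}$ in $N$ rounds. Each round applies every move $r$ with $\sigma_r>0$ once, with volume $2^{-k-1}\sigma_r/N$. A round starts on the segment $[z^k,z^{k+1}]$, hence at a vector at least $2^{-k-1}z^0$. This covers the total input of the round, so all its steps are possible. The total volume of all rounds is $\sum_r\sigma_r$, and the path converges to $z^*$. $\square$

\section{Proof of Theorem \ref{thm_fin}}\label{pf_fin}

As in \ref{pf_cont}, we may assume that there are finitely many moves. The set $Z$ is a rational polyhedral cone. By Gordan's lemma, there is a finite set $H$ of nonzero integer networks such that every integer network is a sum of elements of $H$, with repetitions allowed.

We prove the theorem for the integer networks supported in a given regime $\Sigma$, by induction on the size of $\Sigma$. This suffices, because there are finitely many regimes and every $z$ is supported in $\cl(z)$. The case $\Sigma=\emptyset$ is trivial. All constants below depend only on the game and the protocol.

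\subsection{Abundance or reduction}

\begin{lemma}\label{lem_ab}
Let $q\geq0$ be supported in $\Sigma$. There is a constant $M$ such that every integer network $z$ supported in $\Sigma$ satisfies one of the following conditions:
\begin{enumerate}
\item $z=z^1+z^2$ for integer networks with $\cl(z^1)\subsetneq\Sigma$ and $|z^2|\leq M$.
\item At most $M$ unit steps lead from $z$ to a network that is at least $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $J\subset H$, let $h_J=\sum_{h\in J}h$. If $\cl(h_J)=\Sigma$, Lemma \ref{lem_spread} gives a path with rational volumes from $h_J$ to a network with support $\Sigma$. Multiply these finitely many paths by a common positive integer $\nu$, so that all volumes become integers and all endpoints become at least $q$. A step of integer volume splits into unit steps.

Now write $z=\sum_{h\in H}n_hh$, and let $J=\{h:n_h\geq\nu\}$. If $\cl(h_J)=\Sigma$, then the unit steps just constructed can be applied to $z\geq\nu h_J$, which gives condition 2. Otherwise, condition 1 holds with $z^1=\sum_{h\in J}n_hh$, since $|z-z^1|\leq\nu\sum_{h\in H}|h|$.
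\end{proof}

Whenever condition 1 holds, we are done. Indeed, the induction hypothesis applies to $z^1$, its steps remain possible in the presence of $z^2$, and $z^2$ joins the remainder.

\subsection{Case one: $\Sigma$ is not reversible}

Take $w$ and $r_0$ from Lemma \ref{lem_pot}, and apply Lemma \ref{lem_ab} with $q=r_0^-$. As long as condition 1 fails, perform the steps of condition 2, followed by a unit step using $r_0$. Each such round has at most $M+1$ steps and increases $w\cdot z$ by at least $w\cdot\Delta_{r_0}>0$. Since $|w\cdot z|\leq n\max_\alpha|w_\alpha|$ throughout, condition 1 holds after $O(n)$ rounds.

\subsection{Case two: $\Sigma$ is reversible}

Since $\Sigma$ is the support of a point of the rational cone $Z$, it is the support of an integer network. Let $q$ be an integer multiple of this network such that
$$q\geq\sum_{r\in\cR(\Sigma)}(r^-+r^+).$$
By Lemma \ref{lem_ab}, we may assume, after at most $M$ steps, that $z\geq q$. Then $z'=z-q$ is a network supported in $\Sigma$. By Proposition \ref{prop_key}, there is a stable network
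$$z^*=z'+\sum_{r\in\cR(\Sigma)}\sigma_r\Delta_r,\qquad\sigma_r\geq0.$$
By Carath\'eodory's theorem, we may assume that the vectors $\Delta_r$ with $\sigma_r>0$ are linearly independent. There are finitely many such families, and $|z^*-z'|\leq2n$. Hence $\sum_r\sigma_r=O(n)$.

Choose a positive integer $N$ that is at least every $\sigma_r$. In round $k=1,\dots,N$, apply one unit step of each move $r$ such that $\lfloor k\sigma_r/N\rfloor>\lfloor(k-1)\sigma_r/N\rfloor$. After $k$ rounds, the current vector is
$$q+\Big(1-\frac kN\Big)z'+\frac kN z^*-\sum_r\theta_{r,k}\Delta_r,\qquad0\leq\theta_{r,k}<1.$$
It is at least $q-\sum_r r^+\geq\sum_r r^-$, so the next round is possible. The number of steps is at most $\sum_r\sigma_r$.

The final integer network is at most $z^*+2q$. Hence at most $2|q|$ of its agents have positions outside $\supp z^*$. Write it as a sum of elements of $H$. Let $y'$ be the sum of the terms that are not supported in $\supp z^*$, and let $y$ be the sum of the others. Then $|y'|\leq2|q|\max_{h\in H}|h|$. Moreover, $y$ is $\rho$-stable, because $\supp y\subset\supp z^*$. $\square$

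\section{Proof of Theorem \ref{thm_lin}}\label{pf_lin}

\subsection{Swaps}

We build a large network game. Give each coalition $e$ a seat $(e,i)$ for every $i\in e$, and one extra seat. Agent $i$ becomes a type of mass $b_i$. Its members hold either nothing, with payoff $0$, or one seat $(e,i)$, with payoff $v_{i,e}$. For each $e$, add a type of mass $c_e$. Its members hold either nothing, with payoff $0$, or the extra seat of $e$, with payoff $1$.

Networks with these masses correspond bijectively and continuously to feasible vectors $x$. Under this correspondence, steps for $\rho_m$ are swaps, and $\rho_m$-stability is Scarf-stability. Part 1 follows from Theorem \ref{thm_cont}. In particular, Scarf-stable networks exist for all nonnegative budgets and capacities.

\subsection{Full deviations}

We verify properties (a)--(c) of \ref{pf_cont} for another family of moves. Let $A$ contain a coordinate $e$ for the weight of each coalition, a coordinate $\bar e$ for its unused capacity, and a coordinate $i$ for the unused budget of each agent. Let $Z=\R_+^A$. Every $z\in Z$ describes a feasible network for suitable budgets and capacities. A change $d\in\R^E$ of the weights changes $z$ by
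$$\delta(d)=\Big(d,\,-d,\,\big(-\textstyle\sum_{f\ni i}d_f\big)_{i\in I}\Big).$$

Call $d$ a \emph{direction raising $e$} if $d_e>0$, $d_f\leq0$ for the other coalitions meeting $e$, $d_f=0$ for the remaining ones, and $u_i(d)>0$ for all $i\in e$. Its move has as input and output the negative and positive parts of $\delta(d)$. Steps are then exactly full deviations, and \eqref{eq_term} defines full stability. Property (b) is clear. Property (a) holds with the linear form
$$\sum_e(|e|+1)z_e+\sum_e z_{\bar e}+\sum_i z_i.$$

To prove (c), let $\Sigma$ be a reversible regime, and let $F$ be the set of coalitions raised by directions in $\cR(\Sigma)$. By reversibility, every coalition lowered by such a direction is also in $F$. Hence $C(\Sigma)\subset\delta(\R^F)$.

Let $e\in F$. Then $\bar e\in\Sigma$. For $i\in e$, some direction in $\cR(\Sigma)$ increases $u_i$, so by reversibility another one decreases it. Agent $i$ does not belong to the coalition raised by the latter direction, so her unused budget strictly increases. Since $\Sigma$ is closed, $i\in\Sigma$. It follows that raising $e$ alone is a direction in $\cR(\Sigma)$. Thus $C(\Sigma)=\delta(\R^F)$.

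Now let $z\in Z$ be supported in $\Sigma$, with weights $x$. Freeze the weights outside $F$, and deduct them from the budgets. Let $x^*$ agree with $x$ outside $F$ and be Scarf-stable in the residual game on $F$. Then $z^*=z+\delta(x^*-x)$ belongs to $Z\cap(z+C(\Sigma))$, and it is supported in $\Sigma$.

Suppose that a direction $d$ raising $e$ is possible at $z^*$. It belongs to $\cR(\Sigma)$, so it is supported in $F$. Since $e$ has unused capacity, some $i\in e$ has no unused budget and satisfies $v_{i,f}\geq v_{i,e}$ for all $f\in F$ with $f\ni i$ and $x^*_f>0$. Only coalitions of positive weight can be lowered, so
$$u_i(d)\leq v_{i,e}\sum_{f\ni i}d_f\leq0,$$
a contradiction. Hence $z^*$ is stable and (c) holds. Part 2 now follows from the argument of \ref{pf_cont}. $\square$

\end{document}
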